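# When Forgetting Forces Linearization: The Memory Cost of Mixed-Privacy Forgetting in Agnostic Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that linearization is necessary for exact forgetting with small memory, in the following setting. A learner competes with a finite class of binary classifiers, under a fixed input distribution and an arbitrary label distribution. It has free use of core data, keeps $s$ bits about $n$ user records, and cannot re-read them. After any one request to delete up to a constant fraction of the records, it must reproduce retraining exactly and have excess error at most $\varepsilon$ on the remaining data.

Let $L$ be the description length of one classifier and one input. If $n\ge \mathrm{poly}(sL/\varepsilon)$, we prove that one linear model with $6sL$ features approximates every classifier in the class to mean absolute error $O(\varepsilon)$. Conversely, $r$ sufficiently accurate features give such a learner with $O(r\log n)$ bits, once $n\ge\mathrm{poly}(rL/\varepsilon)$.

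We also treat randomized learners that output a member of the class, face requests independent of their randomness, and match retraining to within a small multiple of $1/L$ in total variation. For $n$ above the usual sample complexity, we determine their optimal memory up to factors polynomial in $L$ and $\log n$, and a constant factor in $\varepsilon$. All results concern memory, not running time.

## 1. Introduction

The designer of a system that must honor deletion requests faces a choice. A linear model with a quadratic loss can forget exactly, by subtracting from a few stored sums. A deep network can learn its own features, but it has no such update. Golatkar et al. [1] proposed a compromise: learn the non-linear part from *core* data that is never deleted, and let *user* data enter only through a linear model. They found that little accuracy is lost on vision benchmarks, and they left open whether one can forget efficiently without linearizing.

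Is the compromise forced? Ruling out a particular update, or a particular training algorithm, would not answer this. A learner designed for forgetting could round its weights, break ties in any way, give up some accuracy, or output a predictor of another form.

We answer the question when the resource is memory and the learner must be accurate for every label distribution. Our contributions are as follows.

1. For learners that forget exactly and stay accurate after *every* request, we characterize the required memory by the dimension of the best mixed-linear approximation to the class (Theorem 1). This holds for each finite class and each input distribution, even at constant excess error, provided the dataset is polynomially large in $sL/\varepsilon$.
2. The lower bound comes from a structure theorem for functions on the Boolean cube (Theorem 3). It needs no insertions, no repeated examples and no symmetry of the learner, and the scheme need only answer one request.
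3. For randomized, nearly exact learners with outputs in the class, we give a second characterization (Theorem 2). Random additive statistics together with a replay buffer are optimal, up to the factors stated in the abstract.
4. We deduce memory lower bounds for one-hidden-layer ReLU networks on uniform binary inputs (Corollary 1).

## 2. Related Work

**Forgetting.** Cao and Yang [2] observed that learners built from sums over the data can forget by subtraction. Certified methods for convex losses followed [3, 4], as did the study of adaptive requests [5].

The closest work to ours concerns memory. Ghazi et al. [6] ask when space-efficient schemes exist, and study exact empirical risk minimization on realizable data. Cherapanamjeri et al. [7] bound the memory for realizability testing from below by the eluder dimension. These tasks can be decided by a single record, so the bounds do not cover learners with excess error $\varepsilon$. Radić et al. [8] prove memorization bounds for a given learning algorithm, and Gunn [9] predicts the effect of deletions on a given algorithm under a stability assumption. Our bounds are two-sided and range over all accurate learners in each of our two models.

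**Linearization.** Linearized networks are trained directly in [1, 10]. Our dimension is a Kolmogorov width in $L^1$, related to the probabilistic dimension of Kamath et al. [11]. Duality arguments of the kind we use appear in agnostic learning [12] and in non-interactive private learning [13]. Our second complexity measure is a minimax quantity in the spirit of statistical dimension [14].

**Linear sketches.** Streaming algorithms with insertions and deletions can often be replaced by linear sketches [15, 16, 17]. Those reductions update each coordinate many times, and the equivalence can fail for restricted streams [18]. Here a record can only be deleted, and only once. Our proof instead combines a trace bound familiar from distributed estimation [19], the penalization method for viscosity solutions [20], and hypercontractivity [21].

## 3. Preliminaries and Notations

Let $P$ be a distribution with full support on a finite set $\mathcal X$. Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ have at least two elements, and put $L=\ln(2|\mathcal H||\mathcal X|)$. For example, $\mathcal H$ may consist of all networks with a given architecture and precision. Fix $h_0\in\mathcal H$, which plays the role of the core model, and write $f_h=h-h_0$.

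For functions on $\mathcal X$, let $\langle f,g\rangle=\mathbb E_P[fg]$ and $\|f\|_1=\mathbb E_P|f|$. For any subspace $V$, on any finite probability space, we have the duality
$$\operatorname{dist}_1(f,V)=\max\{\langle f,g\rangle:\ g\perp V,\ \|g\|_\infty\le1\}.\tag{1}$$

A *label bias* $\theta:\mathcal X\to[-1,1]$ defines a law $Q_\theta$ with $x\sim P$, $y\in\{\pm1\}$ and $\mathbb E[y\mid x]=\theta(x)$. The error of $h$ under $Q_\theta$ is $(1-\langle\theta,h\rangle)/2$.

A dataset is a set of records $(i,x_i,y_i)$ with distinct identifiers in $[n]$. Algorithms may use the identifiers. The training set has all $n$ identifiers and i.i.d. examples from some $Q_\theta$. A *request* on a dataset $\mathcal D$ is a subset $\mathcal D_f$ of at most $\alpha n$ records, and $\mathcal D_r=\mathcal D\setminus\mathcal D_f$.

Throughout, $0<\varepsilon\le\alpha\le1/2$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

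## 4. The Forgetting Problem

A scheme consists of a learner $A(\mathcal D)$, a stored state $M(\mathcal D)$ and a scrubbing map $S(M(\mathcal D),\mathcal D_f)$. All three may use a *core* $\omega$. This is a random object, independent of the user data, whose law may depend on $\mathcal H$ and $P$ but not on $\theta$. It may contain core data, pretrained weights and random seeds.

The core is free. Only $M$ is charged, and any retained record that $S$ reads must be part of $M$.

**Definition 1 (Robust scheme).** Given $\omega$, the three maps are deterministic and $M$ takes values in $\{0,1\}^s$, where $s\ge1$. Outputs may be arbitrary functions $\mathcal X\to\{\pm1\}$. We require:

- *Forgetting.* $S(M(\mathcal D),\mathcal D_f)=A(\mathcal D_r)$ for every $\omega$, every dataset of at most $n$ records, and every request, including the empty one.
- *Accuracy.* For every $\theta$, with probability at least $2/3$ over $\omega$ and the training set, the following holds for all requests simultaneously: the error rate of $A(\mathcal D_r)$ on $\mathcal D_r$ exceeds the best in $\mathcal H$ by at most $\varepsilon$.

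The forgetting condition is that of [6]. The accuracy condition covers users who choose their request after inspecting the system.

**Definition 2 (Oblivious scheme).** The maps may be randomized, and outputs lie in $\mathcal H$. The state is written in a prefix-free code, with expected length at most $s$ on the training set for every $\theta$. We require:

- *Forgetting.* For each fixed dataset and request, the laws of $S(M(\mathcal D),\mathcal D_f)$ and $A(\mathcal D_r)$ are within $\tau$ in total variation. The randomness includes $\omega$.
- *Accuracy.* For every $\theta$ and every fixed set of at least $n/2$ identifiers carrying i.i.d. examples from $Q_\theta$, the expected error of $A$ under $Q_\theta$ exceeds the best in $\mathcal H$ by at most $\varepsilon$.

By Pinsker's inequality, a Kullback–Leibler guarantee of the type used in [1] implies the forgetting condition, if it holds with value $2\tau^2$ for every dataset and request.

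## 5. Mixed-Linear Dimension

**Definition 3.** The *mixed-linear dimension* $\dim_\delta(\mathcal H,P)$ is the least $r$ for which there are features $\phi:\mathcal X\to\mathbb R^r$ and weights $w_h\in\mathbb R^r$ with
$$\mathbb E_P\big|h(x)-h_0(x)-w_h\cdot\phi(x)\big|\le\delta\qquad\text{for all }h\in\mathcal H .$$

The predictor $h_0+w\cdot\phi$ has the form used in [1], where $\phi$ is the Jacobian of the core network. We allow any features. As in the squared-loss training of [1], it is the real-valued prediction, and not only its sign, that must be close to the target.

The second measure asks how hard it is to detect a change of labels that matters to $\mathcal H$. Define *probes* $a_i$, indexed by $i\in\mathcal X\sqcup\mathcal H$, by
$$a_x(g)=g(x),\qquad a_h(g)=\langle g,f_h\rangle/\delta .$$
Let $G_\delta=\{g:\|g\|_\infty\le1,\ \max_h|a_h(g)|=1\}$.

**Definition 4.** The *probe number* $\beta_\delta=\beta_\delta(\mathcal H,P)$ is $0$ if $G_\delta$ is empty. Otherwise it is defined by
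$$\frac1{\beta_\delta}=\max_{\pi}\ \min_{g\in G_\delta}\ \mathbb E_{i\sim\pi}\,a_i(g)^2=\min_{\mu}\ \max_i\ \mathbb E_{g\sim\mu}\,a_i(g)^2 .\tag{2}$$
Here $\pi$ ranges over laws on probes and $\mu$ over laws on $G_\delta$. The two sides agree by the minimax theorem.

If $G_\delta$ is empty, then $\|f_h\|_1<\delta$ for all $h$. Otherwise $1\le\beta_\delta\le4/\delta^2$, where the upper bound follows by taking $\pi=P$.

## 6. Forgetting Procedures

**Mixed-linear procedure.** Learn $\phi$ and the weights $w_h$ from unlabeled core inputs. Then set
$$M(\mathcal D)=\sum_{(i,x,y)\in\mathcal D}y\,\phi(x),\qquad A(\mathcal D)=\arg\max_{h\in\mathcal H}\ w_h\cdot M(\mathcal D),\tag{3}$$
with a fixed rule for ties. To forget, subtract the terms of $\mathcal D_f$. This reproduces the retrained state, so the procedure also handles sequential requests.

**Sums with replay.** Draw probes from the optimal $\pi$ in (2). For each hypothesis $h$ drawn, store $\sum y f_h(x)$. Also keep a buffer of records, sampled at rates set by the part of $\pi$ on $\mathcal X$. To forget, subtract from the sums and drop the deleted records from the buffer. Appendix A.4 gives the rates and the decoder.

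Both procedures search over $\mathcal H$, and we make no claim that they are fast.

## 7. Bounds on the Required Memory

**Theorem 1 (Robust forgetting).**

(a) If a robust scheme uses $s$ bits and $n\ge(sL/\varepsilon)^C$, then
$$\boxed{\ \dim_{C\varepsilon/\alpha}(\mathcal H,P)\le 6sL.\ }$$

(b) Suppose $\dim_{\varepsilon/18}(\mathcal H,P)\le r$, with $r\ge1$ and $n\ge(rL/\varepsilon)^C$. Then (3) gives a robust scheme with $O(r\log n)$ bits. Its core needs only $(rL/\varepsilon)^C$ unlabeled inputs from $P$.

**Theorem 2 (Oblivious forgetting).** Let $n\ge C\varepsilon^{-2}(L+\ln(1/\varepsilon))$.

(a) Every oblivious scheme with $\tau\le c/L$ has $s\ge c\,\beta_{40\varepsilon/\alpha}/L$.

(b) Sums with replay give an oblivious scheme with $\tau=0$ and $s\le C(1+\beta_{\varepsilon/24})(L+\ln n)^2\ln n$.

(c) If an oblivious scheme has $\tau\le c/L$ and uses $s\ge1$ bits, then
$$\dim_{C(\varepsilon/\alpha)\sqrt{sL}}(\mathcal H,P)\le CsL.$$

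**Role of exactness.** Accuracy after every request is cheap by itself. A random sample of $O(L/\varepsilon^2)$ examples estimates $\sum_{\mathcal D}yh(x)$ to within $\varepsilon n/4$ for all $h$, and the contribution of $\mathcal D_f$ can be subtracted exactly. This takes $O(L^2/\varepsilon^2)$ bits for any class. Theorem 1(a) therefore measures the cost of matching retraining.

**Role of randomness.** Comparing Theorem 2(c) with Theorem 1(a), oblivious schemes also yield linear models. The guaranteed approximation error is larger by a factor $O(\sqrt{sL})$.

**Role of the loss.** Theorem 1(a) has a squared-loss version. Allow real-valued outputs, and require mean squared error on $\mathcal D_r$ within $\varepsilon$ of that of every $th$, for $t\in[0,1]$ and $h\in\mathcal H$. Then the conclusion holds with $C\sqrt\varepsilon/\alpha$ in place of $C\varepsilon/\alpha$ (Appendix A.3). In contrast, least squares on $r$ fixed features of $O(\log n)$ bits forgets exactly with $O(r^2\log n)$ bits, by storing its normal equations.

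**Idea of the proof.** On a small block of records, an $s$-bit state can track only $O(s)$ linear statistics of the deletion pattern. The pattern can thus be shifted slightly in any other direction without changing the output. The difficulty is to accumulate these shifts, since the state may start to track a direction once the data is biased along it. We overcome this by averaging over all blocks and following a penalized path of product measures. In the end the same classifier is returned on datasets with opposite label biases. Accuracy then forces the untracked directions to be nearly orthogonal to $\mathcal H$, and (1) gives the linear model.

## 8. Consequences for Neural Networks

**Corollary 1.** Let $P$ be uniform on $\{\pm1\}^d$ with $d\ge7$. Suppose $\mathcal H$ contains all parities and their negations, and $\varepsilon\le c\alpha$. Every robust scheme has
$$s\ge\frac cL\min\{2^{d/2},\ \varepsilon n^{c}\}.$$
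For $n$ as in Theorem 2, every oblivious scheme with $\tau\le c/L$ has
$$s\ge\frac cL\min\{2^{d},\ \alpha^2/\varepsilon^2\}.$$

A parity is a piecewise linear function of a sum of coordinates. The corollary therefore applies to signs of one-hidden-layer ReLU networks with $O(d)$ units and $O(\log d)$-bit weights, for which $L=O(d^2\log d)$.

Fix $\alpha$ and take $n\le2^d$. Robust forgetting for these networks needs $n^{\Omega(1)}/\mathrm{poly}(d)$ bits, even at a small constant excess error. At the statistical rate $\varepsilon\asymp\sqrt{L/n}$, oblivious forgetting needs $n/\mathrm{poly}(d)$ bits. The trained network itself takes only $\mathrm{poly}(d)$ bits.

## 9. Conclusion

For agnostic classification without access to the retained data, robust forgetting with small memory is possible when the class is close to a mixed-linear model, and only then, up to the factors in Theorem 1. In this sense the design choice of [1] is forced. For oblivious schemes, random sums with a replay buffer are close to optimal.

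The results have limits. The exponent of $n$ in Corollary 1 is small. The lower bounds use very noisy labels, so they do not cover learners that are accurate only on realizable data. They also do not restrict methods that re-read the retained data, such as the iterative solver of [1].

## References

[1] A. Golatkar, A. Achille, A. Ravichandran, M. Polito, S. Soatto. Mixed-privacy forgetting in deep networks. arXiv:2012.13431.

[2] Y. Cao, J. Yang. Towards making systems forget with machine unlearning. IEEE S&P, 2015.

[3] C. Guo, T. Goldstein, A. Hannun, L. van der Maaten. Certified data removal from machine learning models. ICML, 2020.

[4] A. Sekhari, J. Acharya, G. Kamath, A. T. Suresh. Remember what you want to forget. NeurIPS, 2021.

[5] V. Gupta et al. Adaptive machine unlearning. NeurIPS, 2021.

[6] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sekhari, C. Zhang. Ticketed learning–unlearning schemes. COLT, 2023.

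[7] Y. Cherapanamjeri, S. Garg, N. Rajaraman, A. Sekhari, A. Shetty. The space complexity of learning-unlearning algorithms. arXiv:2506.13048.

[8] L. Radić, V. Singhal, A. Sanyal. Why forget-only unlearning needs memorization. arXiv:2610.10519.

[9] S. Gunn. How to sketch a learning algorithm. arXiv:2604.07328.

[10] A. Achille et al. LQF: Linear quadratic fine-tuning. CVPR, 2021.

[11] P. Kamath, O. Montasser, N. Srebro. Approximate is good enough. COLT, 2020.

[12] D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan, K. Wimmer. Approximate resilience, monotonicity, and the complexity of agnostic learning. SODA, 2015.

[13] A. Daniely, V. Feldman. Locally private learning without interaction requires separation. NeurIPS, 2019.

[14] V. Feldman. A general characterization of the statistical query complexity. arXiv:1608.02198.

[15] Y. Li, H. L. Nguyen, D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. STOC, 2014.

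[16] K. Hosseini, S. Lovett, G. Yaroslavtsev. Optimality of linear sketching under modular updates. arXiv:1809.09063.

[17] C. Jiang, Y. Liu, H. Yu. Turnstile streaming algorithms might (still) as well be linear sketches, for polynomial-length streams. Preprint, 2026.

[18] J. Kallaugher, E. Price. Separations and equivalences between turnstile streaming and linear sketching. arXiv:1905.02358.

[19] L. P. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.

[20] M. Crandall, H. Ishii, P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. Bull. AMS, 1992.

[21] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge, 2014.

[22] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## Appendix A. Theoretical Results

We prove the structure theorem (A.1), a lemma on learning features (A.2), and then the results of the main text (A.3–A.5). Information is measured in nats. Besides standard concentration and information inequalities, we use three known facts.

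- **Hypercontractivity** [21, Theorem 10.21]. Let $f$ be a polynomial of degree $j$ in independent bits, each taking both values with probability at least $1/8$. Then $\|f\|_q\le(8q)^{j/2}\|f\|_2$ for $q\ge2$.
- **Auerbach's lemma.** A finite-dimensional normed space has a basis of unit vectors in which every coefficient of a vector $v$ is at most $\|v\|$ in absolute value.
- **Online gradient descent** [22]. For $N$ convex $G$-Lipschitz losses on the Euclidean ball of radius $\rho$, projected subgradient descent from $0$ with step $\rho/(G\sqrt N)$ has regret at most $\rho G\sqrt N$.

### A.1 The structure theorem

**Theorem 3.** Let $\Gamma$ be a function on $\{\pm1\}^b$. Suppose that for every $T\subseteq[b]$ there is a map $c_T:\{\pm1\}^T\to\{0,1\}^s$ such that $\Gamma(z)$ is determined by $c_T(z_T)$ and $z_{[b]\setminus T}$. Let $k\ge\max\{s,2\}$ and $b\ge k^C$.

Then there are a level set $\mathcal C$ of $\Gamma$ and subspaces $V_T\subseteq\mathbb R^T$ of dimension at most $3s$, one for each $k$-set $T$, with the following property. Choose any vectors $g^T\in V_T^\perp\cap[-1,1]^T$, and let $g_i$ be the average of $g^T_i$ over the $k$-sets containing $i$. Then the convex hull of $\mathcal C$ contains a point $\bar z$ with
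$$\frac1b\sum_i|\bar z_i-g_i/2|\le\frac1k .$$

*Proof.* Taking $T=[b]$ shows that $\Gamma$ has at most $2^s$ values. Let $\mathcal C$ be a level set of density at least $2^{-s}$. We write $\operatorname{avg}$ for the average over $i\in[b]$.

**Step 1: the subspaces.** Fix a $k$-set $T$ and let $z$ be uniform on $\{\pm1\}^T$. Put $\hat z=\mathbb E[z\mid c_T]$ and $K_T=\mathbb E[\hat z\hat z^\top]$. By Pinsker's inequality and the independence of the coordinates,
$$\operatorname{tr}K_T\le2\sum_i I(z_i;c_T)\le2I(z;c_T)\le2s\ln2 .$$
Let $V_T$ be spanned by the eigenvectors of $K_T$ with eigenvalue above $1/2$. Its dimension is at most $4s\ln 2\le3s$.

On $V_T^\perp$, the matrix $I-K_T$ has an inverse of norm at most $2$. Define
$$R_T(z)=(z-\hat z)^\top(I-K_T)^{-1}g^T .$$
Both $\mathbb E[z(z-\hat z)^\top]$ and $\mathbb E[(z-\hat z)(z-\hat z)^\top]$ equal $I-K_T$. Hence
$$\mathbb E[R_T\mid c_T]=0,\qquad \mathbb E[R_T\,z]=g^T,\qquad \mathbb E R_T^2\le2k.\tag{4}$$

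**Step 2: an identity at every product measure.** For $m\in[-\frac34,\frac34]^b$, let $\mu_m$ be the product measure on $\{\pm1\}^b$ with mean $m$. The multilinear polynomial $F(m)=\mu_m(\mathcal C)$ is positive on this box.

Let $\nu=\mu_m(\cdot\mid\mathcal C)$, and set
$$\chi_i=\frac{z_i}{1+m_iz_i}=\frac{z_i-m_i}{1-m_i^2},\qquad \chi^J=\prod_{i\in J}\chi_i .$$
Differentiating $\mu_m(z)=\prod_i(1+m_iz_i)/2$ gives $\partial_JF/F=\mathbb E_\nu\chi^J$. Write $p_i=\mathbb E_\nu\chi_i=\partial_i\ln F$. Let $d_j$ be the average of $|\mathbb E_\nu\chi^J|$ over all $j$-sets $J$.

Replace the coordinates of $m$ in $T$ by a point $z\in\{\pm1\}^T$. Taylor's formula gives
$$F(z,m_{[b]\setminus T})=\sum_{J\subseteq T}\partial_JF(m)\prod_{i\in J}(z_i-m_i).$$
By hypothesis, the left side depends on $z$ only through $c_T(z)$. Multiply by $R_T(z)$ and average over *uniform* $z$. By (4), the left side and the term $J=\emptyset$ vanish. The coefficient of $\partial_iF$ becomes $g^T_i$, and that of any other $\partial_JF$ is at most $\sqrt{2k}\,2^{|J|}$ in absolute value.

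Now divide by $kF(m)$ and average over $T$. For every $m$ in the box we obtain
$$|\operatorname{avg}g_ip_i|\le\frac{\sqrt{2k}}k\sum_{j=2}^k\binom kj2^jd_j\le\sum_{j=2}^k(2k)^jd_j.\tag{5}$$

**Step 3: a penalized path.** For $t\in[0,\frac12]$ define
$$E(t)=\min_{m\in[-3/4,\,3/4]^b}\ \frac1b\Big[-\ln F(m)+100\sum_i(m_i-tg_i)^4\Big].$$
This function is continuous, both terms are nonnegative, and $E(0)\le s/b$. Fix $t$ and a minimizer $m$. Put $u=m-tg$ and $E=E(t)$.

The minimizer is interior. Indeed, if $m_i=3/4$ then $u_i\ge1/4$. Since $|\chi_i|\le4$, the partial derivative of the bracket is $-p_i+400u_i^3\ge-4+6.25>0$, which contradicts minimality. The case $m_i=-3/4$ is symmetric.

The first-order condition thus gives $p_i=400u_i^3$. As $\operatorname{avg}u_i^4\le E/100$, we get
$$\operatorname{avg}|u_i|\le E^{1/4},\qquad\operatorname{avg}|p_i|\le CE^{3/4}.\tag{6}$$

The second-order condition gives $\nabla^2\ln F\preceq\operatorname{diag}(1200u_i^2)\preceq CI$. Since $F$ is multilinear,
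$$0\preceq\operatorname{Cov}_\nu(\chi)=\nabla^2\ln F+\operatorname{diag}(\mathbb E_\nu\chi_i^2)\preceq CI .$$
The squared entries of this covariance matrix therefore sum to at most $Cb$. Together with (6), this yields
$$d_2\le C(E^{3/2}+b^{-1/2}).\tag{7}$$

**Step 4: higher orders.** Suppose $E\le b^{-2/5}$ and put $q=3b^{3/5}$, so that $F(m)\ge e^{-q}$. Let
$$f=\sum_{|J|=j}\operatorname{sign}(\mathbb E_\nu\chi^J)\,\chi^J .$$
Under $\mu_m$, the $\chi_i$ are independent and centered, with variance at most $16/7$. Hölder's inequality and hypercontractivity give
$$\binom bjd_j=\mathbb E_\nu f\le F(m)^{-1/q}\|f\|_{L^q(\mu_m)}\le e\,(19q)^{j/2}\binom bj^{1/2}.$$
For $j\le k$ we have $\binom bj\ge(b/k)^j$. Hence $(2k)^jd_j\le e\,(228k^3b^{-2/5})^{j/2}$.

Since $b\ge k^C$, the sum of these terms over $j\ge3$ is at most $Ck^5b^{-3/5}$. Combining this with (5) and (7),
$$|\operatorname{avg}g_ip_i|\le Ck^5b^{-1/2}\qquad\text{whenever }E(t)\le b^{-2/5}.\tag{8}$$

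**Step 5: integration.** Use the minimizer at time $t$ as a candidate at slightly later times. This shows that the upper right derivative of $E$ at $t$ is at most
$$-\operatorname{avg}(400u_i^3g_i)=-\operatorname{avg}g_ip_i .$$
By (8), up to the first time that $E$ reaches $b^{-2/5}$, we have
$$E(t)\le k/b+Ck^5b^{-1/2}.$$
When $b$ is at least a large enough power of $k$, the right side is below $b^{-2/5}$. So $E$ never reaches this value on $[0,\frac12]$.

At $t=1/2$, take $\bar z=\mathbb E_\nu z$, which lies in the convex hull of $\mathcal C$. Since $\bar z_i=m_i+(1-m_i^2)p_i$, (6) gives
$$\operatorname{avg}|\bar z_i-g_i/2|\le Cb^{-1/10}\le1/k.\qquad\blacksquare$$

### A.2 From a sample to global features

**Lemma 1.** Let $r\ge1$ and $0<\delta<1$. There are a finite set $W\subset[-4,4]^r$ and a finite family $\Phi$ of maps $\phi:\mathcal X\to\mathbb R^r$ with $\|\phi(x)\|_2\le r/\delta$. They depend only on $\mathcal H,r,\delta$, and have the following properties.

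(i) Take a finite list of inputs with probability weights, repetitions allowed, and a set $\mathcal H'\subseteq\mathcal H$. Suppose that on this list all $f_h$, $h\in\mathcal H'$, are within $L^1$ distance $\delta$ of one subspace of dimension at most $r$. Then there are $\phi\in\Phi$ and $w_h\in W$ such that $|f_h-w_h\cdot\phi|$ has weighted mean at most $5\delta$ for all $h\in\mathcal H'$.

(ii) Call a sample *representative* if, for all $(h,w,\phi)\in\mathcal H\times W\times\Phi$, the sample mean of $|f_h-w\cdot\phi|$ is within $\delta$ of its mean under $P$. An i.i.d. sample of size at least $(rL/\delta)^C$ is representative with probability at least $0.99$.

*Proof.* Let $W$ be the grid of spacing $\delta/r$ in $[-4,4]^r$, and let $N=\lceil16r^3/\delta^4\rceil$. Consider any sequence $(h_t,w_t)_{t\le N}$ in $\mathcal H\times W$. Separately at each $x$, run online gradient descent on the ball of radius $r/\delta$ with losses $v\mapsto|f_{h_t}(x)-w_t\cdot v|$, using a fixed rule for subgradients.

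This defines maps $\phi_1,\dots,\phi_N$, where $\phi_t$ depends only on the earlier pairs. The losses are $4\sqrt r$-Lipschitz, so the average regret at each $x$ is at most $\delta$. Let $\Phi$ consist of all maps obtained in this way.

Both $\ln(|\mathcal H||W||\Phi|)$ and the losses are bounded by $(rL/\delta)^{O(1)}$. Hoeffding's inequality and a union bound give (ii).

For (i), let $\psi=(\psi_1,\dots,\psi_r)$ be an Auerbach basis of the subspace, padded with zeros if necessary. The approximant of $f_h$ has norm at most $3$, so its coefficients lie in $[-3,3]$. Rounding them to a point $w_h\in W$ adds error at most $\delta$.

Set $\psi$ to zero at the list entries where $\sum_j|\psi_j|>r/\delta$. These have total weight at most $\delta$, and $|f_h|\le2$. So $\psi$ now takes values in the ball, and $|f_h-w_h\cdot\psi|$ has mean at most $4\delta$.

At each time $t$, choose $h_t\in\mathcal H'$ to maximize the mean of $|f_h-w_h\cdot\phi_t|$, and put $w_t=w_{h_t}$. Apply the regret bound at each list entry, with the value of $\psi$ there as comparator. The maximal mean error, averaged over $t$, is at most $5\delta$. Some $\phi_t$ therefore satisfies (i). $\blacksquare$

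### A.3 Proof of Theorem 1

**Part (a).** Put $\delta=144\varepsilon/\alpha$. We prove that $\dim_{6\delta}\le6sL$. This is trivial if $\delta\ge1$, so assume $\delta<1$.

Apply Lemma 1 with $r=3s$. Choose $k=(sL/\varepsilon)^{O(1)}$, at least $\max\{s,1/\varepsilon\}$ and large enough for part (ii) of the lemma. Let $b=\lfloor\alpha n\rfloor$. The assumption on $n$ ensures that $b\ge\alpha n/2$ and that Theorem 3 applies to $k$ and $b$.

*Choosing the dataset.* Draw the training set with $\theta=0$. For a classifier $f$, define
$$\kappa(f)=\tfrac12\sum_{i\le b}y_if(x_i)+\sum_{i>b}y_if(x_i).$$
Consider three events.

1. The accuracy condition of Definition 1 holds. This has probability at least $2/3$.
2. We have $|\kappa(f)|\le\varepsilon n$ for all $f\in\mathcal H$, and for each of the at most $2^s$ classifiers that $S$ can output on the empty request. Given $\omega$, these do not depend on the data. By Hoeffding's inequality, the probability is at least $0.9$.
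3. At least $90\%$ of the $k$-sets $T\subseteq[b]$ carry representative inputs. By Markov's inequality, the probability is at least $0.9$.

Fix $\omega$ and $\mathcal D$ for which all three events hold.

*Applying the structure theorem.* For $z\in\{\pm1\}^b$, let $\mathcal D_z$ be $\mathcal D$ without the records $i\le b$ that have $z_i=-1$. Put $\Gamma(z)=A(\mathcal D_z)$.

Let $c_T(z_T)$ be the state $M$ of the dataset obtained by making only the deletions inside $T$. The other deletions form one valid request. By exact forgetting, $\Gamma$ satisfies the hypothesis of Theorem 3.

Let $\mathcal C$ and $V_T$ be as in that theorem, and let $\hat f$ be the classifier output on $\mathcal C$. It is covered by event 2. Accuracy says that for all $z\in\mathcal C$ and $h\in\mathcal H$,
$$\kappa(h)-\kappa(\hat f)+\tfrac12\sum_{i\le b}z_iy_i\big(h(x_i)-\hat f(x_i)\big)\le2\varepsilon n.\tag{9}$$
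This inequality is affine in $z$, so it holds on the convex hull of $\mathcal C$.

Fix $h$. Let $\Delta_T(h)$ be the distance from $(y_if_h(x_i))_{i\in T}$ to $V_T$, in $L^1$ of the uniform measure on $T$. Choose $g^T$ attaining this distance in (1), and form $g$ as in Theorem 3. Then
$$\mathbb E_T\,\Delta_T(h)=\frac1b\sum_{i\le b}g_iy_if_h(x_i).$$

Theorem 3, applied to $(g^T)$ and to $(-g^T)$, gives points of the hull near $g/2$ and near $-g/2$. Use (9) with $h$ at the first point and with $h_0$ at the second, and add. The terms containing both $g$ and $\hat f$ cancel. By event 2,
$$\tfrac14\sum_{i\le b}g_iy_if_h(x_i)\le8\varepsilon n+2b/k .$$
Therefore
$$\mathbb E_T\,\Delta_T(h)\le64\varepsilon/\alpha+8/k\le\delta/2\qquad\text{for every }h\in\mathcal H.\tag{10}$$

*Building the features.* Say that $T$ *serves* $h$ if $T$ is representative and $\Delta_T(h)\le\delta$. By (10), Markov's inequality and event 3, a random $T$ serves a given $h$ with probability at least $0.4$. Since $|\mathcal H|\,0.6^{\lfloor2L\rfloor}<1$, some $\lfloor2L\rfloor$ sets together serve all of $\mathcal H$.

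For each of these sets, multiply the coordinates of $V_T$ by the signs $y_i$, and apply Lemma 1(i) to the hypotheses it serves. This gives $3s$ features with error at most $5\delta$ on $T$, and hence at most $6\delta$ under $P$. Concatenating the feature maps gives $\dim_{6\delta}\le6sL$.

**Squared loss.** Clip all outputs to $[-1,1]$. This preserves exact forgetting and does not increase the loss. The total loss on $\mathcal D_z$ is again affine in $z$.

Compare $\hat f$ with $th$ at the point near $g/2$, and with $th_0$ at the point near $-g/2$. Subtract the constant $1$ from the loss of each record and add the two inequalities. By event 2, the side containing $\hat f$ is at least $-4\varepsilon n-O(b/k)$. The other side, including the allowed excess, is at most
$$2t^2n+6\varepsilon n-\frac t2\sum_{i\le b}g_iy_if_h(x_i)+O(b/k).$$
Taking $t=\sqrt\varepsilon$ gives (10) with $\delta=C\sqrt\varepsilon/\alpha$. The rest of the proof is unchanged.

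**Part (b).** Put $\delta=\varepsilon/18$. Lemma 1(i), applied to $(\mathcal X,P)$, gives features in $\Phi$ and weights in $W$ with error at most $5\delta$ for all $h$.

Choose $\phi\in\Phi$ and $w_h\in W$ to minimize the largest error on the core sample. With probability at least $0.98$, both the core and the training inputs are representative. The errors are then at most $6\delta$ on the core, $7\delta$ under $P$, and $8\delta$ on the training inputs. Rounding $\phi$ to multiples of $\delta/(4r)$ raises the last bound to at most $9\delta$.

For every request and every $h$ we now have
$$\Big|\sum_{\mathcal D_r}yf_h(x)-w_h\cdot M(\mathcal D_r)\Big|\le9\delta n .$$
So the output of (3) makes at most $9\delta n$ more mistakes than the best hypothesis. As $|\mathcal D_r|\ge n/2$, its excess error is at most $\varepsilon$. The state is given by $r$ integers of size $n^{O(1)}$, and subtraction is exact. $\blacksquare$

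### A.4 Proof of Theorem 2

**Part (a).** Put $\delta=40\varepsilon/\alpha$, and assume $\beta=\beta_\delta>0$. Let $N=\lceil\beta L\rceil$ and $K=\lceil CL\rceil$. We hide $N$ random bits in the labels, and show that deletions reveal $\Omega(1/K^2)$ information about each.

*The hidden bits.* Draw $g_1,\dots,g_N$ independently from the optimal $\mu$ in (2). Changing signs if needed, assume $\max_ha_h(g_j)=1$. Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs, and put
$$\xi=\frac1K\sum_l\sigma_lg_l,\qquad\xi_{-j}=\frac1K\sum_{l\ne j}\sigma_lg_l .$$
Each probe of $K\xi$ is a sum of independent centered terms bounded by $1$, with total variance at most $N/\beta\le2L$. There are at most $e^L$ probes. By Bernstein's inequality, all probes of $\xi$ are at most $1/20$ in absolute value, except with probability $1/(100K)$. The same holds for each $\xi_{-j}$. Redefine each of these functions to be zero on its own exceptional event.

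*The data and the requests.* Put each identifier into a set $B$ independently with probability $\alpha$. Records in $B$ have bias $0$, and the others have bias $\alpha\xi/(2-2\alpha)$. Given $\xi$, the examples are i.i.d. with input law $P$.

For a function $u$ with $\|u\|_\infty\le1$, form a request by deleting each record of $B$ independently with probability $(1-yu(x))/2$. Each identifier is then deleted independently with probability $\alpha/2$. Given the retained identifiers, the retained examples are i.i.d. with bias
$$\gamma(\xi+u),\qquad\gamma=\frac{\alpha}{2-\alpha}\in\Big[\frac\alpha2,\frac13\Big].$$
The request exceeds $\alpha n$ records with probability at most $e^{-\alpha n/6}\le1/(100K)$.

*Finding a sensitive request.* Run $A$ on i.i.d. data with bias $\gamma(\xi_{-j}+tg_j)$, where the identifiers are distributed as above, conditioned on the request being valid. Call the output $\hat h$, and put $m_j(t)=\mathbb E\,a_{\hat h}(g_j)$.

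Apply accuracy at $t=1$ against a hypothesis with $a_h(g_j)=1$, and at $t=-1$ against $h_0$. Since $2\varepsilon/(\gamma\delta)\le0.1$,
$$m_j(1)\ge1-\tfrac2{20}-0.1=0.8,\qquad m_j(-1)\le\tfrac1{20}+0.1=0.15 .$$
Divide $[-1,1]$ into $K$ equal intervals. One of them has a midpoint $t_j$ with
$$m_j(t_j+1/K)-m_j(t_j-1/K)\ge1/(2K).$$

Make the request with $u=t_jg_j$. Let $Y_j=a_{h'}(g_j)\in[-1,1]$, where $h'$ is the scrubbed output, and let $Y_j=0$ if the request is too large. Outside the two exceptional events,
$$\xi+u=\xi_{-j}+(t_j+\sigma_j/K)g_j,$$
and $(\xi_{-j},g_j)$ is independent of $\sigma_j$. If $\tau\le1/(100K)$, it follows that
$$\mathbb E[\sigma_jY_j]\ge\frac1{4K}-2\Big(\tau+\frac3{100K}\Big)\ge\frac1{8K}.$$

*Counting information.* Let $U$ consist of $\omega$, the functions $g_j$, the records of $B$, and the coins used by the requests and by $S$. Then $U$ is independent of $\sigma$, and each $Y_j$ is a function of $(U,M)$. By the independence of the signs and Pinsker's inequality,
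$$s\ln2\ge I(\sigma;U,M)\ge\sum_jI(\sigma_j;U,M)\ge\frac12\sum_j(\mathbb E\,\sigma_jY_j)^2\ge\frac N{128K^2}.$$
Hence $s\ge c\beta/L$.

**A representation used in (b) and (c).** Let $\delta$ be such that $\beta=\beta_\delta>0$, and let $\pi$ be optimal in (2). Write $\|\cdot\|_\pi$ for the $L^2(\pi)$ norm. Every function $g$ satisfies
$$\max_h|a_h(g)|\le\max\{\|g\|_\infty,\ \sqrt\beta\,\|a(g)\|_\pi\}.\tag{11}$$
Indeed, if the left side exceeds $\|g\|_\infty$, then dividing $g$ by it gives an element of $G_\delta$.

By the Hahn–Banach theorem, there are $e_h$ and $\lambda_h$ such that, for all $g$,
$$a_h(g)=\langle e_h,g\rangle+\sum_i\pi_i\lambda_h(i)a_i(g),\qquad\|e_h\|_1\le1,\quad\|\lambda_h\|_\pi^2\le\beta.\tag{12}$$

**Part (b).** Put $\delta=\varepsilon/24$. If $\beta_\delta=0$, always output $h_0$. Otherwise (12) reads pointwise as
$$\frac{f_h}\delta=\sum_{h'}\pi_{h'}\lambda_h(h')\frac{f_{h'}}\delta+\rho_h,\qquad\rho_h(x)=e_h(x)+\frac{\pi_x\lambda_h(x)}{P(x)}.\tag{13}$$
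The first equation shows that $|\rho_h|\le2(1+\sqrt\beta)/\delta\le8/\delta^2$.

Let $q(x)=\beta\pi_x/P(x)$, so that $\mathbb E_Pq\le\beta$. Let $t_h(x)$ be $\pi_x\lambda_h(x)/P(x)$, clipped to absolute value at most $\min\{q(x),8/\delta^2\}$. Clipping at $q$ costs at most $\sum_x\pi_x\lambda_h(x)^2/\beta\le1$ in $L^1$. Clipping at $8/\delta^2$ cannot increase the distance to $\rho_h$. Hence, with $0/0=0$,
$$\mathbb E_P|\rho_h-t_h|\le2,\qquad\mathbb E_P[t_h^2/q]\le1 .$$
Both integrands are at most $16/\delta^2$.

Consider $n'\in[n/2,n]$ i.i.d. examples with bias $\theta$. Let $v_h$ and $\bar\rho_h$ be the sample means of $yf_h/\delta$ and $y\rho_h$. By the Chernoff and Hoeffding bounds, with probability at least $1-\varepsilon/4$, the following hold for all $h$:

- the sample mean of $|\rho_h-t_h|$ is at most $3$;
- the sample mean of $t_h^2/q$ is at most $2$;
- $|\delta v_h-\langle\theta,f_h\rangle|\le\delta$.

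Fix such data. By (13), $v=\Lambda v+\bar\rho$, where $(\Lambda v)_h=\sum_{h'}\pi_{h'}\lambda_h(h')v_{h'}$.

*The buffer.* Keep each record independently with probability $p(x)=\min\{1,q(x)/n\}$. The coin is a uniform number in $\omega$ attached to the record's identifier. The expected buffer size is at most $\beta$. Put
$$\hat\rho_h=\frac1{n'}\sum_{\text{buffer}}\frac{y\,t_h(x)}{p(x)} .$$
As an estimate of $\bar\rho_h$, this has bias at most $3$ and variance at most $2n/n'\le4$. So $\mathbb E(\hat\rho_h-\bar\rho_h)^2\le13$.

*The sums.* In each round $l$, draw $R=\lceil2\beta\rceil$ fresh probes $i_1,\dots,i_R$ from $\pi$, using $\omega$. For those that are hypotheses $h$, store the integer $\sum yf_h(x)$. Together with $n'$, it determines $v_h$. Start from $v^0=0$ and set
$$v^{l+1}_h=\hat\rho_h+(\Lambda v^l)_h+\frac1R\sum_{j:\ i_j\in\mathcal H}\lambda_h(i_j)\,(v_{i_j}-v^l_{i_j}).$$
Given the buffer and the earlier rounds, the last term has mean $(\Lambda(v-v^l))_h$. Its variance is at most
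$$\frac1R\sum_{h'}\pi_{h'}\lambda_h(h')^2(v_{h'}-v^l_{h'})^2 .$$
Thus $\eta_l=\max_h\mathbb E(v^l_h-v_h)^2$ satisfies $\eta_{l+1}\le13+\eta_l/2$, with $\eta_0\le4/\delta^2$. After $\lceil\log_2(4/\delta^2)\rceil$ rounds, $\eta_l\le27$. Each $v_h$ is then estimated to within $11$ with probability at least $3/4$.

*The output.* Repeat the construction independently $O(\ln(|\mathcal H|/\varepsilon))$ times and take medians. With probability at least $1-\varepsilon/4$, every $\langle\theta,f_h\rangle$ is now known to within $12\delta$. Output the hypothesis with the largest estimate, or $h_0$ on the empty dataset. The expected excess error is at most $12\delta+\varepsilon/2=\varepsilon$.

Each repetition stores $O(\beta\ln(1/\varepsilon))$ integers of $O(\ln n)$ bits. It also stores, in expectation, at most $\beta$ records of $O(L+\ln n)$ bits each. This gives the claimed memory. Subtracting from the sums and dropping buffered records yields exactly the state of $\mathcal D_r$, so $\tau=0$.

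**Part (c).** Put $\delta=40\varepsilon/\alpha$ and $\beta=\beta_\delta$. By (a), $\beta\le CsL$. If $\beta=0$, then $\dim_\delta=0$. Otherwise it suffices to show that $\dim_{\delta\sqrt{10\beta}}\le4\beta$.

Consider the operator $u\mapsto(\sum_i\pi_i\lambda_h(i)u_i)_h$ from $L^2(\pi)$ to $L^2(\pi|_{\mathcal H})$. Its squared Hilbert–Schmidt norm is at most $\beta$, so at most $4\beta$ of its singular values exceed $1/2$. The functions $g$ for which $a(g)$ is orthogonal to the corresponding right singular vectors form a space $V^\perp$, with $\dim V\le4\beta$.

Take $g\in V^\perp$ with $\|g\|_\infty\le1$, and let $\zeta^2=\sum_h\pi_ha_h(g)^2$. Then $\|a(g)\|_\pi^2\le\zeta^2+1$, and (12) gives $\zeta\le1+\frac12(\zeta+1)$. So $\zeta\le3$. By (11), $|\langle g,f_h\rangle|\le\delta\sqrt{10\beta}$ for all $h$. The claim follows from (1). $\blacksquare$

### A.5 Proof of Corollary 1

Let $r=1+\dim_{1/4}(\mathcal H,P)$. There is a space of dimension at most $r$ that contains, for each parity $\chi$, a function $v$ with $\|\chi-v\|_1\le1/4$. Take an Auerbach basis $(\psi_j)$ of this space in $L^1(P)$, and let $\Omega=\{x:\sum_j|\psi_j(x)|\le4r\}$. Then $P(\Omega)\ge3/4$, and
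$$\langle\chi,v1_\Omega\rangle\ge\tfrac12,\qquad\|v1_\Omega\|_2^2\le\|v\|_1\|v1_\Omega\|_\infty\le\tfrac54\cdot5r .$$
So the orthogonal projection of each parity onto $\operatorname{span}\{\psi_j1_\Omega\}$ has squared norm at least $1/(25r)$. The $2^d$ parities are orthonormal, so these squared norms sum to at most $r$. Hence $r\ge2^{d/2}/5$, and $\dim_{1/4}\ge2^{d/2}/10$ for $d\ge7$.

By Theorem 1(a), either $n<(sL/\varepsilon)^C$ or $6sL\ge2^{d/2}/10$. This is the first bound.

For the second bound, let $\delta=40\varepsilon/\alpha\le1$. Since $\pm\chi\in\mathcal H$, the number $m_\chi=\max_h|\langle\chi,f_h\rangle|$ is at least $1$. So $g=\delta\chi/m_\chi$ belongs to $G_\delta$. For a uniformly random parity, $\mathbb E\,a_x(g)^2\le\delta^2$, and Parseval's identity gives $\mathbb E\,a_h(g)^2\le4/2^d$. By (2),
$$\beta_\delta\ge\min\{2^{d-2},\ \delta^{-2}\}.$$
Theorem 2(a) completes the proof. $\blacksquare$
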